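# Exact sampling of determinantal point processes: the optimal trade-off between memory and kernel queries

Claude

*Autonomous unpublished manuscript*

## Abstract

A $k$-DPP selects a $k$-subset $S$ of $\{1,\dots,n\}$ with probability proportional to the principal minor $\det(L_S)$ of a p.s.d. matrix $L$. The sampler of Dereziński, Calandriello and Valko stores $n$ scores and then reads $\mathrm{poly}(k)$ entries of $L$ for each exact sample. We determine, up to logarithmic factors, how far these two costs can be improved. Suppose that unlimited preprocessing leaves $M$ bits of memory, with $k\le M\lesssim n^2/k$. Then the optimal number of entries read per exact sample is (1) $nk^2/M$ for $M\le n$, (2) $k^2$ for all $M$ from $n$ to $nk^2$, and (3) $k^3\sqrt{n/M}$ beyond that. Thus a cost independent of $n$ needs linear memory, and $k^2$ bits per item are essentially no better than one. When a small constant error is allowed, the plateau ends at $M\approx nk$ and the cost drops to zero, which separates exact from approximate sampling.

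## 1 Introduction

Let $L$ be a positive semi-definite (psd) $n\times n$ matrix of rank at least $k$. Its fixed-size determinantal point process, or $k$-DPP, is the distribution on $k$-subsets of $[n]=\{1,\dots,n\}$ given by
$$\mu_L(S)=\frac{\det(L_S)}{e_k(L)},$$
where $e_k(L)$ is the sum of the $k\times k$ principal minors. Dereziński, Calandriello and Valko [DCV19] showed that, after sublinear preprocessing, exact samples can be drawn at a cost that does not depend on $n$. Their algorithm, DPP-VFX, keeps one score per item and goes back to $L$ for every sample. Could it keep less? Could it read less by keeping more? We answer both questions in a model that charges only for these two resources.

**Definition 1.** A *sampler with $M$ bits* consists of an arbitrary map $L\mapsto a(L)\in\{0,1\}^M$ and a randomized routine. The routine receives $a(L)$, adaptively reads entries of $L$, and returns a $k$-subset. Its decisions are Borel functions of its random seed and of the real values it has read, and it keeps no state between calls. The *cost* is the supremum over $L$ of the expected number of entries read in one call. The sampler has *error $\varepsilon$* if, for every $L$, its output is within total variation (TV) distance $\varepsilon$ of $\mu_L$. It is *exact* if $\varepsilon=0$.

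**Theorem 1.** There is a constant $c>0$ with the following property. Let $4\le k\le M\le cn^2/k$ and
$$q_\star=\begin{cases} nk^2/M & \text{if } M\le n,\\ k^2 & \text{if } n\le M\le nk^2,\\ k^3\sqrt{n/M} & \text{if } M\ge nk^2.\end{cases}$$

a) Every exact sampler with $M$ bits has cost $\Omega(q_\star)$.

b) Some exact sampler with $O(M\log^2 n)$ bits has cost $O(q_\star\log^3 n)$.

All three regimes occur once $n\gg k^3$. Table 1 compares the theorem with known samplers.

| | exact | memory | entries per sample |
|---|---|---|---|
| eigendecomposition [KT11] | yes | $n^2$ numbers | $0$ |
| random projection [GKT12] | no | $nk^2$ numbers | $0$ |
| DPP-VFX [DCV19] | yes | $n$ numbers | $k^{4.5}$ |
| domain sparsification [ALV22] | no | $n$ numbers | $k^2$ |
| **this paper** | yes | $M$ bits | $q_\star$, optimal |

*Table 1: $k$-DPP samplers after preprocessing. Logarithms and the dependence on the error are suppressed.*

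The part of the plateau between $nk$ and $nk^2$ is the price of exactness.

**Theorem 2.** There is a constant $\varepsilon_0>0$ such that, for $M\le nk$, Theorem 1a also holds for samplers with error $\varepsilon_0$. For every $\varepsilon\in(0,1)$, some sampler with error $\varepsilon$ and $O(nk\varepsilon^{-2}\log(n/\varepsilon))$ bits has cost zero.

The main difficulty is the lower bound for $M\gg n$, where a routine may combine a long description of every item with entries of its choice. We hide a hard kernel $K$ under a random matrix of rank about $k/2$:
$$K\ \longmapsto\ L=YY^\top+s\,(0\oplus K),\qquad s\to0.$$
The $k$-DPP of $L$ continues to depend on $K$ in the limit. A routine that reads fewer than $k^2/8$ entries does not, whatever string it is given. On such runs the stored bits must describe the distribution by themselves, and exactness forces this description to be a pointwise underestimate. We then count how many underestimates are needed.

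**Related work.** Calandriello, Dereziński and Valko [CDV20] evaluate the scores of DPP-VFX lazily, a device that we reuse. Building on [AD20], Anari, Liu and Vuong [ALV22] sample with error $n^{-O(1)}$ in time $\widetilde O(k^\omega)$ after preprocessing. They point to the evaluation of one $k\times k$ determinant as a natural barrier, without proving that it is one. Theorems 1 and 2 show for which memory sizes its query analogue, $k^2$, is a true barrier. We know of no earlier lower bound on the cost of a DPP sample after preprocessing. The kernel query lower bounds of [FWY19] concern regression and clustering without stored advice. They use cluster kernels like those of Section 2.

Definition 1 is a sampling version of a systematic data structure [GM07]. Removing advice by repetition and guessing is a known technique [Aar05, CGLQ20]. The freedom of sparse sets of entries of a low-rank matrix is familiar from key distribution [Blo84] and matrix completion [SC10].

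Our upper bounds start from the Markov chain of [AD20, ALV22] and the volume-preserving projections of [MZ08, GKT12]. To make them exact we use log-Lipschitz contraction in the spirit of [CMS24], the squeeze method [Dev86], and a rare brute-force correction as in [GLMP24].

## 2 Lower bound with less than one bit per item

**Notation.** We write $e_j(\cdot)$ for the $j$th elementary symmetric polynomial of a vector, or of the eigenvalues of a matrix. For nonnegative arguments, $(e_j)_j$ is log-concave with no internal zeros, by Newton's inequalities. For a measure $\sigma$, we denote its mass by $|\sigma|$ and the integral of $f$ by $\sigma(f)$. Matrix norms are spectral.

In the first hard instance, half of every sample consists of rare items, and recognizing one takes about $k$ queries.

**Theorem 3.** If $4\le k\le M\le 2^{-24}n$, then every sampler with $M$ bits and error $1/8$ has cost $\Omega(nk^2/M)$, even on kernels with entries in $\{0,1\}$.

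**Proof.** Put $h=\lfloor k/2\rfloor$, $\gamma=2^{-13}$ and $t=2^{11}M\le\gamma n$. Independently for each item, draw a uniform label in $[h]$ and declare the item *special* with probability $t/n$. Let $L_{ii}=1$. For $i\ne j$, let $L_{ij}=1$ if the labels agree and neither item is special, and $L_{ij}=0$ otherwise. This matrix is psd.

Say that an algorithm *wins* if it reads at most $Q=\gamma nh/12$ entries and lists at most $t$ items, of which at least $t/512$ are special.

*Winning without advice is unlikely.* We use a more informative oracle. On a query $\{i,j\}$ it says whether the labels agree. If they do, it *opens* both items, revealing their labels and whether they are special. It also opens any item that has appeared in at least $h/2$ queries.

Given the history and all other labels, the label of an unopened item is uniform on at least $h/2$ values. A query involving an unopened item therefore finds equal labels with conditional probability at most $2/h$. By the Chernoff bound, this happens at most $\gamma n/3$ times, except with probability $e^{-\gamma n/18}$. In that case at most $2\gamma n/3+4Q/h=\gamma n$ items are opened.

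Finally, open the listed items too. Each newly opened item is special with probability $t/n$, independently of the past. The number of special items among the first $2\gamma n$ opened is thus dominated by a binomial variable with mean at most $2\gamma t\le\frac16\cdot\frac t{512}$. The probability of winning is at most
$$e^{-\gamma n/18}+2^{-t/512}\le 2^{1-4M}.\tag{1}$$

*A cheap sampler wins.* Suppose the cost is $q\le Qk/t$. With probability at least $1/2$ there are at least $t/2$ special items. Fix such a kernel. Call the routine $m=\lfloor t/(8k)\rfloor$ times with the correct string, abandon any call that tries to read more than $8q$ entries, and list the union of the outputs. This reads at most $Q$ entries and lists at most $t/8$ items.

A sample from $\mu_L$ contains at least $k/2$ special items, and given their number they form a uniform subset of the special items. At most a quarter of the special items have been listed before. By Markov's inequality, the sample contains at least $k/4$ new ones with probability at least $1/2$. After accounting for error and abandonment, this probability is still at least $1/4$.

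The number of special items listed therefore has mean at least $mk/16$, and it never exceeds $mk$. So it is at least $mk/32\ge t/512$ with probability at least $1/32$. Guessing the string uniformly gives an algorithm without advice that wins with probability at least $2^{-M-6}$. This contradicts (1). ∎

## 3 Reduction from samplers to sketches

Define the *overlap* of a finite family $\mathcal A$ of distributions by
$$\mathrm{ov}(\mathcal A)=\sum_S\min_{\mu\in\mathcal A}\mu(S).$$
For two distributions it equals one minus their TV distance. Taking marginals cannot decrease it. If several kernels receive the same string, their overlap bounds the probability that an exact routine answers without reading anything. The next theorem extends this to routines that read up to order $k^2$ entries.

**Theorem 4.** Suppose that a sampler for $k$-DPPs on $[n]$ has $M$ bits, cost $q$ and error $\varepsilon$. Let $1\le h<k$ and $Q=\binom{h+1}2$. Then every finite family $\mathcal K$ of $(k-h)$-DPPs on $n-h$ items can be split into at most $2^M$ classes, so that every nonempty subfamily $\mathcal A$ of a class satisfies
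$$\mathrm{ov}(\mathcal A)\ \ge\ 1-q/Q-|\mathcal A|\,\varepsilon.$$

**Proof.** Represent the members of $\mathcal K$ by kernels $K$ indexed by $[n]\setminus[h]$. Let $\mu_K^+$ be the law of $[h]\cup S$, where $S$ follows the $(k-h)$-DPP of $K$. Fix $\eta>0$. Let $Y\in\mathbb R^{n\times h}$ be uniform in a small ball around $\binom{I_h}{0}$. Denote its rows by $y_i$ and its top $h\times h$ block by $Y_0$. For $s>0$ put
$$L^K=YY^\top+s\,(0_h\oplus K).$$

*The distribution retains $K$.* For $|S|=k-h$, taking a Schur complement gives
$$\det\big(L^K_{[h]\cup S}\big)=\det(Y_0)^2s^{k-h}\det(K_S).$$
Thus $\mu_{L^K}$, conditioned on containing $[h]$, equals $\mu^+_K$.

Write $0_h\oplus K=ZZ^\top$. Fischer's inequality, applied to the principal minors of the Gram matrix of the columns of $[Y,\sqrt sZ]$, gives
$$e_k(L^K)\le\sum_{j\le h}e_j(Y^\top Y)\,s^{k-j}e_{k-j}(K)=s^{k-h}e_{k-h}(K)\big(\det(Y^\top Y)+O(s)\big).$$
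A sample therefore contains $[h]$ with probability at least $\det(Y_0)^2/(\det(Y^\top Y)+O(s))$. Choose the ball small enough. Then, for all sufficiently small $s$, all $Y$ in the ball and all $K$,
$$\mathrm{TV}(\mu_{L^K},\mu_K^+)\le\eta.\tag{2}$$

*Few entries of the mask have a joint density.* Let $G$ be a set of fewer than $Q$ positions, viewed as a graph on $[n]$ in which diagonal positions are loops. A simple graph of minimum degree $h$ or more has at least $Q$ edges. Hence the vertices can be ordered so that each has at most $h-1$ earlier neighbours. Assign every position to its later endpoint.

The Jacobian of $Y\mapsto(YY^\top)_G$ is now block triangular. The diagonal block of vertex $i$ has a row $y_j$ for each earlier neighbour $j$, and the row $2y_i$ if $i$ has a loop. These are at most $h$ vectors, and they are linearly independent for almost every $Y$. The map is thus a submersion almost everywhere, so $(YY^\top)_G$ has a density on $\mathbb R^G$.

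*Short runs lose $K$.* For any string $a$ and any matrix $L$, let $\nu_{a,L}(S)$ be the probability that the routine, given $a$, returns $S$ after reading fewer than $Q$ entries of $L$. Splitting according to the set of positions read,
$$\nu_{a,L}(S)=\sum_{|G|<Q}g_{a,G,S}(L_G)$$
for Borel functions $g_{a,G,S}:\mathbb R^G\to[0,1]$. These functions do not depend on $s$.

Translation is continuous in $L^1_{\rm loc}$. Hence $\mathbb E|g(V+sv)-g(V)|\to0$ as $s\to0$ whenever $g$ is bounded and Borel, $v$ is fixed, and $V$ has a density. Sum this over the finitely many choices of $(a,K,G,S)$. We obtain $s$ and $Y$ for which (2) holds and, with $\sigma_a=\nu_{a,YY^\top}$,
$$\|\nu_{a,L^K}-\sigma_a\|_1\le\eta\qquad\text{for all }a\text{ and all }K.\tag{3}$$

*Conclusion.* Classify $K$ by the string $a=a(L^K)$. Because (3) holds for every string, it does not matter how this string depends on $Y$ and $s$. By Markov's inequality, $|\nu_{a,L^K}|\ge1-q/Q$. By the error guarantee, $|(\nu_{a,L^K}-\mu_{L^K})_+|\le\varepsilon$. With (2) and (3), these give
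$$|\sigma_a|\ge1-q/Q-\eta,\qquad |(\sigma_a-\mu_K^+)_+|\le\varepsilon+2\eta.$$
Pointwise, $\min_{K\in\mathcal A}\mu_K^+\ge\sigma_a-\sum_{K\in\mathcal A}(\sigma_a-\mu_K^+)_+$. Summing over $S$ proves the claim up to an additive $3|\mathcal K|\eta$. Since $\mathcal K$ has finitely many partitions, one of them works for arbitrarily small $\eta$. ∎

## 4 Lower bound with more than one bit per item

We apply Theorem 4 to direct sums of about $k$ blocks. Each item carries $d$ bits, which move the distribution within its block by about $1/\sqrt d$. Across the blocks, these differences add up to $\sqrt{k/d}$ in TV distance, but to $k/\sqrt d$ in lost overlap. The blocks are constructed in Appendix A.

**Lemma 1.** For $N\ge12$ and $1\le d\le N$, there is a set $\Sigma$ of at least $2^{Nd/16}$ psd matrices of size $4N$, all with the same spectrum and of rank at least 2, whose 2-DPPs are pairwise at TV distance at least $\theta=c_1/\sqrt d$. Here $c_1\in(0,1)$ is an absolute constant.

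Write $\nu_u$ for the 2-DPP of $u\in\Sigma$. For $\mathcal B\subseteq\Sigma^\ell$, let $\mathrm{ov}_2(\mathcal B)$ be the overlap of the products $\nu_{x_1}\otimes\dots\otimes\nu_{x_\ell}$ over $x\in\mathcal B$. The following induction adapts the counting of trees of bounded rank [EH89].

**Lemma 2.** For every nonempty $\mathcal B\subseteq\Sigma^\ell$ there is an integer $r\ge0$ such that $|\mathcal B|\le2^\ell|\Sigma|^r$ and $\mathrm{ov}_2(\mathcal B)\le(1-\theta)^r$.

**Proof.** For $\ell=0$ take $r=0$. Otherwise, split $\mathcal B$ by its first letter $u$ into nonempty sets $\mathcal B_u\subseteq\Sigma^{\ell-1}$. Let $r_u$ be the integers given by induction, and let $r'=\max_u r_u$. Summing over the last $\ell-1$ coordinates first,
$$\mathrm{ov}_2(\mathcal B)\le\sum_{S_1}\min_u\ \nu_u(S_1)(1-\theta)^{r_u}.$$
If two letters attain $r'$, this is at most $(1-\theta)^{r'+1}$, and $|\mathcal B|\le2^{\ell-1}|\Sigma|^{r'+1}$. Take $r=r'+1$.

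If only one letter does, the overlap is at most $(1-\theta)^{r'}$, and $|\mathcal B|\le2^{\ell-1}|\Sigma|^{r'}+|\Sigma|\cdot2^{\ell-1}|\Sigma|^{r'-1}$. Take $r=r'$. ∎

**Proof of Theorem 1a and of the lower bound in Theorem 2.** Set
$$m=\lfloor k/4\rfloor,\qquad h=k-2m,\qquad N=\Big\lfloor\frac{n-h}{4m}\Big\rfloor,\qquad d=\lceil2^{15}M/n\rceil.$$
The hypotheses imply $n/k\ge c^{-1/2}$. For small $c$ we therefore have $N\ge\max\{4096,d\}$ and $Nm\ge n/8$. Lemma 1 gives
$$|\Sigma|^{m/256}\ge\max\{2^M,2^m\}.\tag{4}$$

For $x\in\Sigma^m$, let $\mu_x$ be the $2m$-DPP of $x_1\oplus\dots\oplus x_m$, padded with zeros to size $n-h$. Let $s_j$ be the number of sampled items in block $j$. All blocks have the same spectrum, so the law of $(s_1,\dots,s_m)$ is exchangeable and does not depend on $x$. Given these sizes, the blocks are independent $s_j$-DPPs. Let $I=\{j:s_j=2\}$.

*Many blocks contribute exactly two items.* The sequence $p_i=\Pr(s_1=i)$ is proportional to $e_i(x_1)\,e_{2m-i}(x_2\oplus\dots\oplus x_m)$. It is log-concave with no internal zeros, and its mean is 2. Suppose that $p_2\le1/32$. By Markov's inequality, one of $p_0,p_1,p_3$ is at least $1/8$.

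- If it is $p_3$, then $p_0,p_1\le p_2$, and the mean is at least $3\cdot29/32$.
- Otherwise $p_i\le2^{2-i}/32$ for all $i\ge2$, and the mean is at most $1+6/32$.

Both are impossible, so $p_2>1/32$. It follows that, for each fixed $J\subseteq[m]$,
$$\Pr\big(|I\cap J|\ge|J|/64\big)\ge1/64.\tag{5}$$

Now apply Theorem 4, in which $Q\ge k^2/8$. Some class $\mathcal A\subseteq\Sigma^m$ has at least $2^{-M}|\Sigma|^m$ members.

*Exact samplers.* Condition on the sizes, and suppose that $|I|\ge m/64$. By (4), the projection of $\mathcal A$ onto the coordinates in $I$ has at least $2^{-M}|\Sigma|^{|I|}\ge2^m|\Sigma|^{m/128}$ members. By Lemma 2, the conditional laws have overlap at most $(1-\theta)^{m/128}$. Averaging over the sizes and using (5),
$$\frac qQ\ \ge\ 1-\mathrm{ov}(\mathcal A)\ \ge\ \frac{1-(1-\theta)^{m/128}}{64}\ =\ \Omega\Big(\min\big\{1,k\sqrt{n/M}\big\}\Big).$$
This proves Theorem 1a for $M\ge2^{-24}n$, and Theorem 3 covers smaller $M$.

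*Approximate samplers.* A Hamming ball of radius $m/2$ has at most $2^m|\Sigma|^{m/2}<|\mathcal A|$ members. So some $x,x'\in\mathcal A$ differ on a set $J$ of more than $m/2$ coordinates.

For $j\in J$, choose an event $E_j$ whose probabilities $\alpha_j,\alpha'_j$ under $\nu_{x_j},\nu_{x'_j}$ satisfy $\alpha_j-\alpha'_j\ge\theta$. For each $j\in I\cap J$, toss a coin with success probability
$$\frac12+\frac{\theta}{2(\alpha_j-\alpha'_j)}\Big(\mathbf 1_{E_j}-\frac{\alpha_j+\alpha'_j}2\Big).$$
Given the sizes, these coins are independent, with mean $\frac12+\frac\theta4$ under $\mu_x$ and $\frac12-\frac\theta4$ under $\mu_{x'}$. For $\ell$ such coins, the two binomial laws are at TV distance $\Omega(\min\{1,\theta\sqrt\ell\})$. By Theorem 4 and (5),
$$q/Q+2\varepsilon\ \ge\ \mathrm{TV}(\mu_x,\mu_{x'})=\Omega\big(\min\{1,\sqrt{k/d}\}\big).$$
For $M\le nk$ the right side is $\Omega(1)$, so $q=\Omega(k^2)$ when $\varepsilon_0$ is small. Theorem 3 again covers $M\le2^{-24}n$. ∎

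## 5 Matching exact samplers

Write $\mu=\mu_L$. It suffices to give a routine that returns each $S$ with probability $\nu(S)\le\mu(S)$ and aborts with probability $O(n^{-3})$. After an abort we read all of $L$, compute $\nu$, and sample proportionally to $\mu-\nu$. The result is exact, and the cost grows by only $O(1/n)$.

### 5.1 Small memory

We prove Theorem 1b for $M\le nk^2$. Put $t=\min\{M,n\}$. Every $k$-DPP is homogeneous and strongly Rayleigh [BBL09], so the following two results apply.

**Proposition 1** (stochastic covering, [PP14]). Let $S$ follow a $k$-DPP with $0<\Pr(i\in S)<1$. Its laws conditioned on $i\in S$ and on $i\notin S$ can be coupled so that the two sets differ by exchanging one element.

**Proposition 2** ([KS18, Theorem 1.1]). Let $S$ follow a $k$-DPP, and let $X=\sum_{i\in S}X_i$ for fixed psd matrices $X_i$ of dimension at most $n$. If $\|X_i\|\le\rho$ for all $i$ and $\|\mathbb EX\|\le\rho$, then for all $z>0$,
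$$\Pr\big(\|X-\mathbb EX\|\ge z\rho\big)\le2n\exp\big(-\Omega(z^2/(z+\log k))\big).$$

Write $L=BB^\top$, where $B$ has full column rank and rows $b_i$. Let $A=B^\top B$. Given probabilities $p_i>0$, let $A_T=\sum_{i\in T}b_ib_i^\top/p_i$. We write $T\sim p$ when $T$ contains each $i$ independently with probability $p_i$.

**What is stored.** The string has four parts.

1. *A most likely set $S_0$ of $\mu$.*

2. *A ridge parameter $\lambda$.* If $\mathrm{rank}(L)\le4k$, take $\lambda=0$. Otherwise let $\lambda^*=e_{4k+1}(L)/e_{4k}(L)$. The size of the random-size DPP with kernel $L/\lambda^*$ is a sum of independent Bernoulli variables, with modes $4k$ and $4k+1$. The mean of such a sum is within 1 of every mode [Dar64], so $\mathrm{tr}\,A(A+\lambda^*I)^{-1}\in[4k,4k+1]$.

   Store the index sets $R,R'$ of the largest principal minors of orders $4k+1$ and $4k$. Also store the integer $j$, of magnitude $O(k\log n)$, for which $\lambda=2^j\det(L_R)/\det(L_{R'})\in(\lambda^*/2,\lambda^*]$. The routine recovers $\lambda$ from $O(k^2)$ entries.

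   Put $H=A+\lambda I$ and $\tau_i=b_i^\top H^{-1}b_i$. Then $\sum_i\tau_i\le10k$, and $\sum_i\tau_i\ge4k$ if $\lambda>0$.

3. *A dictionary.* Let $C$ be a large constant, and let $T\sim p$ with $p_i\ge\min\{1,C\tau_i\log n\}$. By the matrix and scalar Bernstein inequalities, as is standard for ridge leverage scores [MM17], with probability at least $1-n^{-10}$,
$$\|H^{-1/2}(A_T-A)H^{-1/2}\|\le\tfrac14,\qquad|\mathrm{tr}\,H^{-1}(A_T-A)|\le\tfrac k2.\tag{6}$$
   Use this with $\min\{1,C\tau_i\log n+1/n\}$ rounded up to a power of two. It yields a weighted set $D$ of $O(k\log n)$ items for which $\widehat H=A_D+\lambda I$ satisfies $\frac34H\preceq\widehat H\preceq\frac54H$. Store $D$ and its weights. The score $l_i=b_i^\top\widehat H^{-1}b_i\in[\frac45\tau_i,\frac43\tau_i]$ is then determined by $L_{D\cup\{i\}}$.

4. *The heavy items.* There are $O(t)$ items with $l_i>k/t$. Store each of them with a power of two $u_i\in[l_i,2l_i)$. For all other items let $u_i=k/t$. Then $u_i\ge l_i$ and $\sum_iu_i=O(nk/t)$.

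In total this takes $O(k\log^2n+t\log n)$ bits.

**The routine.** From now on $p_i=\min\{1,\beta(l_i+1/n)\}$, where $\beta$ is a large constant multiple of $\log n$. For $W\subseteq[n]$, let $\mu^W$ be the $k$-DPP on $W$ with weights $\det(L_S)/\prod_{i\in S}p_i$. Call a set $T$ *good* if

- (i) $A_T+\lambda I\succeq\widehat H/4$, and
- (ii) the eigenvalues of $A_T$ other than the $k$ largest sum to at least $k\lambda$.

Goodness can be decided from $L_{D\cup T}$. It passes to supersets, and it implies $\mathrm{rank}(A_T)\ge k$.

> **Algorithm 1**
> 1. Set $S=S_0$. Repeat steps 2–5 $\lceil11\log_2n\rceil$ times.
> 2. Draw $T\sim p$ and put $W=S\cup T$.
> 3. Draw $S'\sim\mu^W$.
> 4. Form $T'$ from $W\setminus S'$ by adding each $i\in S'$ independently with probability $p_i$.
> 5. Abort if $T'$ is not good. Otherwise set $S=S'$.
> 6. Return $S$ with probability $1/(1+n^{-3})$, and abort otherwise.

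To draw $T$, first select each $i$ with probability $\min\{1,\beta(u_i+1/n)\}$. Compute $l_i$ for the selected items only, and thin them to probability $p_i$. This reads $O(nk^2\log^2n/t)$ entries in expectation. Reading $L_{D\cup W}$ takes another $O(k^2\log^2n)$. The total cost is $O(nk^2\log^3n/t)$, as required.

The analysis rests on the next lemma, proved in Appendix B.

**Lemma 3.** If $W$ is good, $i\in W$ and $p_i<1$, then $\mu^W(i\in S)\le4/\beta$. Moreover, Algorithm 1 aborts with probability $O(n^{-3})$.

It remains to show that no set is returned too often, which a TV mixing bound would not give.

**Lemma 4.** Algorithm 1 returns each $S$ with probability at most $\mu(S)$.

**Proof.** Suppose that $S\sim\mu$ and $T\sim p$ are independent. Steps 3 and 4 resample this pair conditionally on its union, so $(S,T)$ and $(S',T')$ are exchangeable. Consequently, one iteration maps a measure $f\mu$ to $(\mathcal Pf)\mu$, where
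$$\mathcal Pf(S)=\mathbb E_{T\sim p}\big[\mathbf 1\{T\text{ is good}\}\ \mu^{S\cup T}(f)\big].$$
This formula makes sense for all $k$-subsets, including those of probability zero. The operator $\mathcal P$ is monotone, and $\mu(\mathcal Pf)\le\mu(f)$ for $f\ge0$.

Call $f>0$ *$\Delta$-regular* if $f(S)\le(1+\Delta)f(S^*)$ whenever $S$ and $S^*$ differ by one exchange. We claim that $\mathcal Pf$ is then $(\Delta/2)$-regular.

Fix such a pair and a good $T$, and put $W_0=(S\cap S^*)\cup T$. Either $S\cup T=W_0$, or $S\cup T=W_0\cup\{i\}$ with $i\notin T$, which forces $p_i<1$. In the second case, $\mu^{S\cup T}$ conditioned on avoiding $i$ is $\mu^{W_0}$, and $i$ is chosen with probability at most $4/\beta\le1/5$. By Proposition 1, in both cases,
$$1-\frac{\Delta}{5(1+\Delta)}\ \le\ \frac{\mu^{S\cup T}(f)}{\mu^{W_0}(f)}\ \le\ 1+\frac\Delta5.$$
The same holds for $S^*$, so $\mu^{S\cup T}(f)\le(1+\Delta/2)\,\mu^{S^*\cup T}(f)$. Averaging over $T$ proves the claim.

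The initial density is at most $g(S)=n^{-6|S\setminus S_0|}/\mu(S_0)$, which is $n^6$-regular. Since $S_0$ is a most likely set,
$$\mu(g)\le\sum_{j\ge0}(nk)^jn^{-6j}\le1+2n^{-4}.$$
After the loop, the density is therefore bounded by an $n^{-5}$-regular function of mean at most $1+2n^{-4}$. Any two $k$-subsets are at most $k$ exchanges apart, so this function is everywhere at most $(1+n^{-5})^k(1+2n^{-4})\le1+n^{-3}$. Step 6 removes this factor. ∎

### 5.2 Large memory

For larger $M$ we store a projected kernel and consult $L$ only occasionally. Both lemmas below are proved in Appendix B. The first half of Lemma 5 is due to [MZ08, GKT12].

**Lemma 5.** For $\gamma\in(0,1]$, some kernel of rank $O(k^2\gamma^{-2}\log n)$ has a $k$-DPP $\tilde\mu$ with $(1-\gamma)\tilde\mu\le\mu\le(1+\gamma)\tilde\mu$ pointwise. Rank $O(k\gamma^{-2})$ suffices for $\mathrm{TV}(\tilde\mu,\mu)\le\gamma$.

**Lemma 6.** Let $\tilde\mu$ be a $k$-DPP with a kernel of rank $r$, and let $\delta\in(0,1)$. Then $O(nr\log(n/\delta))$ bits specify a measure $\sigma\le\tilde\mu$ with $|\sigma|\ge1-\delta$.

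Taking $\gamma=\delta=\varepsilon/2$ and sampling from $\sigma/|\sigma|$ gives the upper bound in Theorem 2.

**Proof of Theorem 1b for $M\ge nk^2$.** Take $\gamma=k\sqrt{n/M}$ and $\delta=n^{-3}$. Store the measure $\sigma$ given by Lemma 6 for the pointwise approximation of Lemma 5. This takes $O(M\log^2n)$ bits. Also store a most likely set $S_0$, and $\mu(S_0)\ge n^{-k}$ rounded down to relative accuracy $\delta$. From $L_S$ and $L_{S_0}$ we can then compute a number $\mu_-(S)\in[(1-\delta)\mu(S),\mu(S)]$. Define
$$\rho=\min\big\{2\gamma\sigma,\ (\mu_--(1-\gamma)\sigma)_+\big\}.$$
Then
$$\min\{(1+\gamma)\sigma,\mu_-\}\ \le\ (1-\gamma)\sigma+\rho\ \le\ \mu,$$
and the left side has mass at least $1-3\delta$. Finally, store a nonnegative $w\in[|\rho|-\delta,|\rho|]$. The routine has three branches.

- With probability $(1-\gamma)|\sigma|$, it samples from $\sigma/|\sigma|$ and reads nothing.
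- With probability $w$, it samples from $\rho/|\rho|$ by proposing from $\sigma/|\sigma|$ and accepting with probability $\rho(S)/(2\gamma\sigma(S))$.
- With the remaining probability, which is at most $4\delta$, it aborts.

The expected number of proposals is $2\gamma|\sigma|w/|\rho|\le2\gamma$, and each reads at most $2k^2$ entries. The cost is $O(\gamma k^2)=O(q_\star)$. ∎

**Discussion.** The third regime cannot be reached with the sublinear preprocessing of [DCV19]. Suppose that preprocessing reads $P$ entries in expectation and stores anything it likes, and that the routine is exact conditionally on what is stored. Run it on $L=I$. Changing $L_{ij}=L_{ji}$ to 1 gives a valid kernel under which $i$ and $j$ never appear together. Thus every pair in the output must have been read in one of the two phases. Since the output is uniform, the cost is at least $\binom k2\big(1-P/\binom n2\big)$.

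Our upper bounds count bits and entries only, and we make no claim about their running time. Theorem 4 uses real kernels of unbounded condition number, as well as the scale invariance of $k$-DPPs. We leave open whether the plateau is as long for kernels of bounded precision or for random-size DPPs. We also leave open the trade-off for $M$ between $n^2/k$ and $n^2$.

## A Omitted proof for the lower bounds

**Proof of Lemma 1.** By the standard norm bound for random sign matrices, there is an absolute constant $C_0$ such that at least half of all $X\in\{\pm1\}^{N\times d}$ satisfy $\|X\|\le C_0\sqrt N$. By Hoeffding's inequality, a Hamming ball of radius $Nd/4$ contains at most an $e^{-Nd/8}$ fraction of all sign matrices. Choosing greedily, we find $\frac12e^{Nd/8}\ge2^{Nd/16}$ matrices that obey the norm bound and differ pairwise in at least $Nd/4$ entries.

Given such an $X$, with rows $x_i$, let $f_1,\dots,f_d$ be the standard basis of $\mathbb R^d$ and define vectors in $\mathbb R^{1+d}$ by
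$$u_i=(1,x_i/\sqrt d)\quad(i\le N),\qquad v_l=\sqrt{N/d}\,(1,f_l)\quad(l\le d).$$
With $C_1=2C_0^2+4$, the sum $F$ of their outer products satisfies
$$F\preceq2\,\mathrm{diag}\big(2N,(X^\top X+NI)/d\big)\preceq\Lambda:=C_1N\,\mathrm{diag}(1,I/d).$$
Append the $d+1$ columns of $(\Lambda-F)^{1/2}$, and then zero vectors, to reach $4N$ vectors. Let $\Sigma$ consist of the resulting Gram matrices. Each has the same nonzero spectrum as $\Lambda$, so all the 2-DPPs have normalizer $e_2(\Lambda)\le2C_1^2N^2$.

The minor of the pair $\{u_i,v_l\}$ is $\frac Nd\big(3-1/d-2X_{il}/\sqrt d\big)$. Flipping $X_{il}$ changes it by $4N/d^{3/2}$. Any two of the 2-DPPs are therefore at TV distance at least
$$\frac12\cdot\frac{Nd}4\cdot\frac{4N}{d^{3/2}}\cdot\frac1{2C_1^2N^2}=\frac1{4C_1^2\sqrt d}.\qquad∎$$

## B Omitted proofs for the samplers

**Proof of Lemma 3.** Let $A_W$ have eigenvalues $c=(c_j)$ and orthonormal eigenvectors $v_j$, and let $c_{-j}$ omit the $j$th eigenvalue. The normalizer of $\mu^W$ is $e_k(A_W)$. Differentiating its logarithm with respect to the weight of item $i$ gives
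$$\mu^W(i\in S)=\frac1{p_i}\sum_j\langle b_i,v_j\rangle^2\,\frac{e_{k-1}(c_{-j})}{e_k(c)}.$$
By condition (ii),
$$k\,e_k(c_{-j})=\sum_{|R|=k-1,\ j\notin R}\ \Big(\prod_{l\in R}c_l\Big)\sum_{l\notin R\cup\{j\}}c_l\ \ge\ k\lambda\,e_{k-1}(c_{-j}).$$
Hence $e_k(c)=c_je_{k-1}(c_{-j})+e_k(c_{-j})\ge(c_j+\lambda)e_{k-1}(c_{-j})$. With condition (i), this gives
$$\mu^W(i\in S)\le b_i^\top(A_W+\lambda I)^{-1}b_i/p_i\le4l_i/p_i\le4/\beta.$$

For the second claim, fix an iteration and suppose that $T$ satisfies (6). For $T^-\subseteq T$, put $X=H^{-1/2}(A_T-A_{T^-})H^{-1/2}$. We first show that $T^-$ is good whenever $\|X\|\le1/4$ and $\mathrm{tr}\,X\le k/2$.

In that case $\frac12H\preceq A_{T^-}+\lambda I\preceq\frac54H$, which gives (i). Condition (ii) is trivial if $\lambda=0$. If $\lambda>0$, then
$$\mathrm{tr}\,A_{T^-}(A_{T^-}+\lambda I)^{-1}\ge\tfrac45\,\mathrm{tr}\,A_{T^-}H^{-1}\ge\tfrac45\cdot3k\ge2k.$$
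The $k$ largest eigenvalues contribute at most $k$ to the left side, and the others contribute at most their sum divided by $\lambda$. This gives (ii). In particular, $T$ and $W$ are good.

Now take $T^-=T\setminus\{i\in S':p_i<1\}$, which is contained in $T'$. Then $X=\sum_{i\in S'}X_i$, where $X_i=H^{-1/2}b_ib_i^\top H^{-1/2}/p_i$ if $i\in T$ and $p_i<1$, and $X_i=0$ otherwise. We have $\|X_i\|=\mathrm{tr}\,X_i\le2/\beta$, so $\mathrm{tr}\,X\le k/2$. Conditionally on $S$ and $T$, the first claim and (6) give $\|\mathbb EX\|\le5/\beta$. Proposition 2, with $\rho=5/\beta$ and $z=\beta/20-1$, shows that $\|X\|\le1/4$ except with probability $n^{-10}$.

Each iteration thus aborts with probability at most $2n^{-10}$, and step 6 aborts with probability at most $n^{-3}$. ∎

**Proof of Lemma 5.** Let $\Gamma$ be a standard Gaussian matrix with $r\ge\max\{2k,8\}$ columns, and put $\tilde L=B\Gamma\Gamma^\top B^\top$. By the Bartlett decomposition, if $\det(L_S)>0$ then $\det(\tilde L_S)/\det(L_S)$ is distributed as a product of independent variables $\chi^2_r,\dots,\chi^2_{r-k+1}$. Zero minors remain zero. Let $\zeta_S$ be this ratio divided by its mean, so that $\tilde\mu(S)\propto\mu(S)\zeta_S$.

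The function $\Psi(u)=\log\mathbb E\zeta_S^u$ vanishes at 0 and 1. Its second derivative is $\sum_{j<k}\psi_1(u+(r-j)/2)$, where the trigamma function satisfies $\psi_1(y)\le2/y$ for $y\ge1$. Thus $\Psi''\le16k/r$ for $u\ge-r/8$. It follows that $\Psi(u)\le16ku^2/r$ for $1\le|u|\le r/8$, and that $\Psi(2)\le16k/r$.

Let $\eta=\gamma/4$ and $r\ge128k^2\eta^{-2}\ln n$. Markov's inequality with $u=\pm\eta r/(32k)$ gives
$$\Pr\big(|\log\zeta_S|>\eta\big)\le2e^{-\eta^2r/(64k)}\le2n^{-2k}.$$
By a union bound, some $\Gamma$ gives $e^{-\gamma/2}\tilde\mu\le\mu\le e^{\gamma/2}\tilde\mu$, which proves the first claim.

For the second, $\mathrm{TV}(\tilde\mu,\mu)\le\sum_S\mu(S)|\zeta_S-1|$, and the expectation of this sum is at most $\sqrt{e^{16k/r}-1}$. ∎

**Proof of Lemma 6.** Write the kernel as $U\,\mathrm{diag}(c)\,U^\top$, where $U$ has $r$ orthonormal columns. Rescale it so that $e_k(c)=e_{k-1}(c)$, which leaves $\tilde\mu$ unchanged. Put $\alpha_j=c_j/(1+c_j)$. By Cauchy–Binet,
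$$\tilde\mu(S)=\sum_{|R|=k}\pi(R)\det(U_{S,R})^2,\qquad\pi(R)=z^{-1}\prod_{j\in R}\alpha_j\prod_{j\notin R}(1-\alpha_j).$$
Here $z=e_k(c)/\sum_je_j(c)$, and log-concavity gives $z\ge1/(n+1)$.

Round $\alpha_j$, $1-\alpha_j$ and $z^{-1}$ down to multiples of $\eta$. This gives $\pi'\le\pi$ with $|\pi'|\ge1-O(n^2\eta)$.

Next, round $U$ to $U'$ with $\|U-U'\|\le\eta$. Let $s_j$ and $s'_j$ be the singular values of $U_{S,R}$ and $U'_{S,R}$. Since $s_j\le1$ and $|s_j-s'_j|\le\eta$,
$$\prod_js_j^2\ \ge\ \prod_j(s'_j-\eta)_+^2\ \ge\ \prod_js_j^2-4\eta\,e_{k-1}\big(U_{S,R}U_{S,R}^\top\big).$$
For fixed $R$, the quantities $e_{k-1}(U_{S,R}U_{S,R}^\top)$ sum over $S$ to $(n-k+1)k$.

Define $\sigma(S)=\sum_R\pi'(R)\prod_j(s'_j-\eta)_+^2$. Then $\sigma\le\tilde\mu$ and $|\sigma|\ge1-O(n^2\eta)$. Taking $\eta$ to be a small multiple of $\delta/n^2$ uses $O(\log(n/\delta))$ bits for each of the $O(nr)$ stored numbers. ∎
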